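# Pointwise regularity conditions for generically stable strong Fenchel-Lagrange duality and the Radon-Nikodým property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka characterized stable strong Fenchel-Lagrange duality by a closedness condition, and stable total duality by a weaker pointwise condition. We compare the two for convex problems on a Banach space, for linear perturbations in the interior $\Omega$ of the set where the primal value is finite. Suppose that the geometric constraint set $U$ has the Radon-Nikodým property. Then the two conditions are equivalent, within $\Omega$, on a generic translate of any $\sigma$-compact set of perturbations. If the constraint space is metrizable, the pointwise condition also yields strong duality on a dense open subset of $\Omega$. Whenever $U$ lacks the Radon-Nikodým property, both conclusions fail for some Lipschitz convex inequality. The main tool is a variational principle in which one linear perturbation makes every member of a totally bounded family of convex functions on a bounded Radon-Nikodým set attain its minimum.

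**Keywords.** Fenchel-Lagrange dual, stable strong duality, total duality, Radon-Nikodým property, variational principle

**AMS subject classification (2020).** 49N15, 90C25, 46B22

## 1 Introduction

For the convex optimization problem

$$(P)\qquad \inf_{x\in U,\ g(x)\in -C} f(x),$$

Boţ, Grad and Wanka [3] studied three Fenchel-Lagrange duals, together with the problems $(P_p)$ in which a continuous linear functional $p$ is added to $f$. By their Theorems 1–3, strong duality holds for all $p$ exactly when a certain sum of epigraphs is weak\* closed. By their Theorems 5–8, it holds for all solvable $(P_p)$ exactly when a subdifferential formula, called $(GBCQ)$, is valid at each feasible point. The first condition implies the second, but not conversely.

Later work gave such characterizations without lower semicontinuity [8], for prescribed sets of perturbations [2], for zero duality gap [1], and for uncertain nonconvex problems [7]. There, perturbations without a primal solution are handled by conditions on epigraphs or on $\varepsilon$-subdifferentials. The closest converse that we know is due to Li, Ng and Pong [12]: for systems of convex sets, the pointwise condition implies the epigraph condition if every functional bounded above on the feasible set attains its supremum there. For a bounded feasible set in a Banach space this assumption means weak compactness, by James' theorem [11].

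We determine how far the pointwise condition can replace closedness without weak compactness. Let the decision space $X$ be a Banach space, and let $\Omega$ be the norm interior of the set of those $p$ for which $(P_p)$ has a finite value. If the feasible set is bounded, then $\Omega=X^*$. We prove the following.

- If $U$ has the Radon-Nikodým property and $V\subseteq X^*$ is $\sigma$-compact, then for generic $q\in X^*$ closedness, strong duality, total duality and $(GBCQ)$ are equivalent on $(q+V)\cap\Omega$ (Theorem 2). The constraint space may be any separated locally convex space.
- For such $U$, condition $(GBCQ)$ gives total duality simultaneously for a $\sigma$-compact family of nonlinear convex perturbations, after one generic linear perturbation and wherever the resulting problem is coercive. For a metrizable constraint space it gives strong duality on a dense open subset of $\Omega$ (Theorem 3).
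- The Radon-Nikodým property of $U$ is necessary for these statements (Theorem 4). The translation by $q$ can be omitted for all problems only if the bounded subsets of $U$ are relatively weakly compact (Theorem 5).

For countable $V$, the solvability needed in Theorem 2 follows from the results of Bourgain [4] and Stegall [14] together with Baire's theorem. That argument does not cover even a line $V$. We therefore prove a simultaneous variational principle (Theorem 1). It differs from the parametric principles of [6, 9] in that the perturbation is linear and does not depend on the parameter.

Section 2 fixes the setting, and Section 3 contains the variational principle. The duality statements are proved in Section 4 and their sharpness in Section 5.

## 2 Preliminaries

Let $X$ be a real Banach space with closed unit ball $B_X$. Let $Y$ be a separated locally convex space, ordered by a nonempty closed convex cone $C$ with dual cone $C^*$. Topological notions in $X^*$ refer to the norm unless the weak\* topology is mentioned. A set is *residual* if its complement is meagre, and a property is *generic* if it holds on a residual set. A function is *coercive* if its sublevel sets are bounded.

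We write $\delta_A$ and $\sigma_A$ for the indicator and support functions of a set $A$. The conjugate of a function $h$ is $h^*$, and $h_U^*=(h+\delta_U)^*$.

The data are as in [3]. The set $U\subseteq X$ is nonempty, closed and convex. The function $f:X\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous. The map $g:X\to Y\cup\{\infty_Y\}$ is proper, and its epigraph $\{(x,y):y\in g(x)+C\}$ is convex and closed. For $\lambda\in C^*$, the function $(\lambda g)$ equals $\langle\lambda,g(\cdot)\rangle$ on $\operatorname{dom}(g)$ and $+\infty$ elsewhere. Put

$$\mathcal A=U\cap g^{-1}(-C),\qquad F=f+\delta_{\mathcal A},$$

and assume that $F$ is proper. For $p\in X^*$ consider

$$(P_p)\qquad \inf_{x\in X}\,[F(x)+\langle p,x\rangle]$$

and the three duals

$$(D^1_p)\qquad \sup\{-f^*(\beta)-\sigma_U(\alpha)-(\lambda g)^*(\gamma):\ \lambda\in C^*,\ \alpha+\beta+\gamma=-p\},$$

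$$(D^2_p)\qquad \sup\{-f^*(\beta)-(\lambda g)_U^*(\gamma):\ \lambda\in C^*,\ \beta+\gamma=-p\},$$

$$(D^3_p)\qquad \sup\{-f_U^*(\beta)-(\lambda g)^*(\gamma):\ \lambda\in C^*,\ \beta+\gamma=-p\}.$$

In [3] they are denoted by $(D_p)$, $(\bar D_p)$ and $(\widetilde D_p)$. Optimal values are written $v(\cdot)$. *Strong duality* means equality of the primal and dual values together with dual attainment. *Total duality* requires primal attainment as well.

The associated sets are

$$K_1=\operatorname{epi}(f^*)+\operatorname{epi}(\sigma_U)+\bigcup_{\lambda\in C^*}\operatorname{epi}((\lambda g)^*),$$

$$K_2=\operatorname{epi}(f^*)+\bigcup_{\lambda\in C^*}\operatorname{epi}((\lambda g)_U^*),\qquad K_3=\operatorname{epi}(f_U^*)+\bigcup_{\lambda\in C^*}\operatorname{epi}((\lambda g)^*).$$

The functions $(\lambda,\gamma)\mapsto(\lambda g)^*(\gamma)$ and $(\lambda,\gamma)\mapsto(\lambda g)_U^*(\gamma)$ are suprema of weak\* continuous linear functions. In particular, each $K_i$ is convex. By [3, Section 3], its weak\* closure is

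$$\operatorname{cl}(K_i)=\operatorname{epi}(F^*).\tag{1}$$

For $x\in\operatorname{dom}(F)$, with all unions taken over the $\lambda\in C^*$ such that $(\lambda g)(x)=0$, let

$$S_1(x)=\partial f(x)+\partial\delta_U(x)+\bigcup_\lambda\partial(\lambda g)(x),$$

$$S_2(x)=\partial f(x)+\bigcup_\lambda\partial(\delta_U+(\lambda g))(x),\qquad S_3(x)=\partial(f+\delta_U)(x)+\bigcup_\lambda\partial(\lambda g)(x).$$

One always has $S_1(x)\subseteq S_i(x)\subseteq\partial F(x)$. For a set of perturbations $M\subseteq X^*$ we use the conditions

$$(C_i(M))\qquad \operatorname{cl}(K_i)\cap((-M)\times\mathbb R)\subseteq K_i,$$

$$(GBCQ_i(M))\qquad \partial F(x)\cap(-M)\subseteq S_i(x)\quad\text{for all }x\in\operatorname{dom}(F).$$

The first is closedness regarding a set, in the sense of [2]. For $M=X^*$ they are the conditions of [3], and we then write $(C_i)$ and $(GBCQ_i)$.

Finally, let $\Omega=-\operatorname{int}\operatorname{dom}(F^*)$. The function $p\mapsto v(P_p)=-F^*(-p)$ is continuous on $\Omega$. If $F^*\le c$ on the closed ball of radius $\varepsilon$ about $-p$, then $F(x)+\langle p,x\rangle\ge\varepsilon\|x\|-c$ for all $x$. Hence $F+p$ is coercive for every $p\in\Omega$.

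The next lemma records, for a single perturbation, the arguments behind [3, Theorems 1 and 5].

**Lemma 1.** *Let $v(P_p)$ be finite and $i\in\{1,2,3\}$.*

(a) *Strong duality holds for $(P_p)$ and $(D^i_p)$ if and only if $(-p,-v(P_p))\in K_i$.*

(b) *If $x$ solves $(P_p)$, that is, if $-p\in\partial F(x)$, then strong duality holds if and only if $-p\in S_i(x)$.*

**Proof.** A pair $(-p,r)$ belongs to $K_i$ exactly when some dual feasible point has objective value at least $-r$. Together with weak duality, this gives (a).

For (b) with $i=1$, the difference between $v(P_p)$ and the dual objective value at $(\lambda,\alpha,\beta,\gamma)$ equals

$$[f^*(\beta)+f(x)-\langle\beta,x\rangle]+[\sigma_U(\alpha)-\langle\alpha,x\rangle]+[(\lambda g)^*(\gamma)+(\lambda g)(x)-\langle\gamma,x\rangle]+[-(\lambda g)(x)].$$

All four terms are nonnegative. They vanish exactly when $\beta\in\partial f(x)$, $\alpha\in\partial\delta_U(x)$, $\gamma\in\partial(\lambda g)(x)$ and $(\lambda g)(x)=0$. For $i=2,3$ the same identity holds with $\delta_U$ absorbed into $(\lambda g)$ or $f$, respectively. $\square$

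A *slice* of a nonempty bounded set $A$ is a set $\{x\in A:\langle q,x\rangle>\sigma_A(q)-t\}$ with $q\in X^*$ and $t>0$. A closed convex set has the *Radon-Nikodým property* (RNP) if each of its nonempty bounded subsets has slices of arbitrarily small diameter. It suffices to test separable bounded closed convex subsets [5, Chapter 2]. Every closed convex subset of a reflexive space or of a separable dual space, such as $\ell^1$, has the RNP.

We need three classical results.

- *Stegall's principle* [14]. Let $A$ be a nonempty bounded closed convex set with the RNP, and let $\rho:A\to\mathbb R$ be lower semicontinuous and bounded below. Then there are $r\in X^*$ of arbitrarily small norm such that $r-\rho$ has a maximizer on $A$ to which every maximizing sequence converges.
- *The Banach category theorem* [13, Chapter 16]. A set that is meagre in a neighbourhood of each of its points is meagre. Consequently, for every nonmeagre set $H$ there is a nonempty open set $O$ such that $H\cap O'$ is nonmeagre for every nonempty open $O'\subseteq O$.
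- *The minimax theorem* [15, Section 2.10]. Suppose $k(x,r)$ is convex and continuous in $x$ on a compact convex set, and concave in $r$ on a convex set. Then $\min_x\sup_r k=\sup_r\min_x k$.

## 3 A simultaneous variational principle

For functions with a common domain we put $d(\psi,\psi')=\sup|\psi-\psi'|$, the supremum being taken over that domain.

**Theorem 1.** *Let $A\subseteq X$ be a bounded closed convex set with the RNP. Let $\Psi$ be a family of proper convex lower semicontinuous functions on $X$, with a common domain contained in $A$, which is totally bounded for $d$. Then for generic $q\in X^*$ all the functions $\psi-q$, $\psi\in\Psi$, attain their minima.*

The use of the bidual below is in the spirit of Ghoussoub and Maurey [10]. Step 3 resembles Rieffel's derivation of the Radon-Nikodým theorem from dentability (see [5]), with meagre sets in place of null sets.

**Proof.** We may assume that $A\subseteq B_X$. Each $\psi^*$ is then finite and $1$-Lipschitz, and $|\psi^*-\psi'^*|\le d(\psi,\psi')$.

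Let $G$ be the set of those $q$ for which the conclusion fails, and suppose that $G$ is nonmeagre. For $q\in G$ choose $\psi_q\in\Psi$ such that $\psi_q-q$ has no minimizer. Choose also a minimizing sequence and a weak\* cluster point $z(q)\in X^{**}$ of it. Then $\|z(q)\|\le1$ and

$$\psi_q^*(r)\ge\psi_q^*(q)+\langle r-q,z(q)\rangle\qquad\text{for all } r\in X^*.\tag{2}$$

No measurability of these choices is needed.

For a nonmeagre set $H\subseteq G$ define

$$m_H(r)=\inf\{c\in\mathbb R:\ \{q\in H:\langle r,z(q)\rangle>c\}\text{ is meagre}\},$$

$$\rho_H(x)=\sup_{\|r\|\le1}\,[\langle r,x\rangle-m_H(r)].$$

The function $m_H$ is sublinear, with $|m_H(r)|\le\|r\|$. The function $\rho_H$ is nonnegative and $1$-Lipschitz. If $H'\subseteq H$ is nonmeagre, then $\rho_H\le\rho_{H'}$. Moreover,

$$\|r\|\le1\ \text{ and }\ \langle r,z(\cdot)\rangle>b\text{ on }H\quad\Longrightarrow\quad\langle r,x\rangle\ge b-\rho_H(x)\ \text{ for all }x\in X,\tag{3}$$

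because in this case $m_H(-r)\le-b$.

*Step 1. Finite sets of approximate minimizers.* For each $n$ choose a disjoint family $\mathcal W_n$ of open balls in $X^*$, of radius at most $1/n$, with dense union. For each $W\in\mathcal W_n$ there is a finite set $N_W\subseteq A$ such that

$$\max_{x\in N_W}[\langle q,x\rangle-\psi(x)]\ge\psi^*(q)-5/n\qquad\text{for all }q\in W,\ \psi\in\Psi.\tag{4}$$

Indeed, let $c_W$ be the centre of $W$, and take a $1/n$-minimizer of $\psi'-c_W$ for each $\psi'$ in a finite $1/n$-net of $\Psi$. Enumerate the rational convex combinations of $N_W$ as $x_{W,k}$, $k\in\mathbb N$.

*Step 2. For every nonmeagre $H\subseteq G$ and every $\eta>0$ there are $n$, $W\in\mathcal W_n$ and $k$ such that $H\cap W$ is nonmeagre and $\rho_H(x_{W,k})<\eta$.*

Choose an open ball $O$, with centre $q_1$ and radius $2s$, such that $H$ is nonmeagre in every nonempty open subset of $O$. Take $n$ with $5/(ns)<\eta$. Then take $W\in\mathcal W_n$ and $q_0\in W$ with $\|q_0-q_1\|<s$. The set $H\cap W$ is nonmeagre.

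Let $q\in H$, and choose $x\in N_W$ by (4) for the pair $(q_0,\psi_q)$. Using (2), we obtain

$$\psi_q^*(q)\ge\langle q-q_0,x\rangle+\psi_q^*(q_0)-5/n\ge\psi_q^*(q)+\langle q-q_0,x-z(q)\rangle-5/n.$$

Thus $\langle q-q_0,z(q)-x\rangle\ge-5/n$.

Now fix $\|r\|\le1$ and $t>0$. Since $q_0+sr\in O$, the points $q\in H$ with $\|q-q_0-sr\|<t$ form a nonmeagre set. Each of them satisfies

$$\langle r,z(q)\rangle\ge\min_{x\in N_W}\langle r,x\rangle-\frac{5/n+2t}{s}.$$

Letting $t\downarrow0$ gives

$$\min_{x\in N_W}\langle r,x\rangle-m_H(r)\le \frac5{ns}\qquad\text{for all }\|r\|\le1.$$

By the minimax theorem, the minimum of $\rho_H$ on $\operatorname{conv}N_W$ is less than $\eta$. Continuity of $\rho_H$ provides the required $x_{W,k}$.

*Step 3. For every nonmeagre $H\subseteq G$ and every $\varepsilon>0$ there are $n$, $W\in\mathcal W_n$, $k$ and a nonmeagre set $H'\subseteq H\cap W$ such that, for each $r\in X^*$, the set*

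$$\{q\in H':\ |\langle r,z(q)-x_{W,k}\rangle|>\varepsilon\|r\|\}\tag{5}$$

*is meagre.*

Apply Stegall's principle to $\rho_H$ on $A$. It gives $r_0$ with $\|r_0\|\le1$ and $\eta\in(0,\varepsilon/2]$ such that, with $c=\max_A(r_0-\rho_H)$, the set

$$S=\{x\in A:\langle r_0,x\rangle-\rho_H(x)>c-3\eta\}$$

has diameter at most $\varepsilon/2$. The definition of $\rho_H$ gives $c\le m_H(r_0)$. Hence

$$H_1=\{q\in H:\langle r_0,z(q)\rangle>c-\eta\}$$

is nonmeagre.

If $H_2\subseteq H_1$ is nonmeagre, $x\in A$ and $\rho_{H_2}(x)<\eta$, then $x\in S$. Indeed, $\rho_H(x)<\eta$, while (3) gives $\langle r_0,x\rangle>c-2\eta$. Step 2, applied to $H_1$, therefore yields a point $x=x_{W,k}\in S$ for which $H'=H_1\cap W$ is nonmeagre.

Let $\|r\|=1$, and suppose that $H_2=\{q\in H':\langle r,z(q)-x\rangle>\varepsilon\}$ is nonmeagre. Step 2 gives $x'\in A$ with $\rho_{H_2}(x')<\eta$, so $x'\in S$. By (3),

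$$\langle r,x'-x\rangle>\varepsilon-\eta\ge\varepsilon/2,$$

contrary to the bound on the diameter of $S$. Thus $H_2$ is meagre. Applying this to $r$ and $-r$ and using homogeneity proves the claim.

*Step 4. Construction of a minimizer.* Let $G_0$ be the residual set of points which, for every $n$, lie in a ball $W_n(q)\in\mathcal W_n$. For $q\in G_0$ put $x_{n,k}(q)=x_{W_n(q),k}$.

For $u\in X$ fix $j(u)\in X^*$ with $\|j(u)\|\le1$ and $\langle j(u),u\rangle=\|u\|$. For $\psi\in\Psi$ and $N\in\mathbb N$ put

$$\psi_N(x)=\max_{\|r\|\le N}[\langle r,x\rangle-\psi^*(r)],$$

and fix a maximizer $r(x,\psi,N)$, which exists by weak\* compactness. The function $\psi_N$ is $N$-Lipschitz, $|\psi_N-\psi'_N|\le d(\psi,\psi')$, and $\psi_N\uparrow\psi$ as $N\to\infty$.

Let $\Psi_0$ be a countable dense subset of $\Psi$. Enumerate as $r_l:G_0\to X^*$, $l\in\mathbb N$, the countably many maps

$$q\mapsto c_{W_n(q)},\qquad q\mapsto j\big(x_{n,k}(q)-x_{n',k'}(q)\big),\qquad q\mapsto r(x_{n,k}(q),\psi,N)\quad(\psi\in\Psi_0).$$

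Each of them is locally constant on $G_0$. For $\varepsilon>0$ let $G_\varepsilon$ consist of those $q\in G\cap G_0$ for which there is no pair $(n,k)$ with

$$|\langle r_l(q),z(q)-x_{n,k}(q)\rangle|\le\varepsilon\|r_l(q)\|\qquad\text{for all }l.\tag{6}$$

Suppose that $G_\varepsilon$ is nonmeagre, and apply Step 3 to it. On the resulting set $H'$ we have $x_{n,k}(q)=x_{W,k}$. For fixed $l$, the subset of $H'$ on which the inequality in (6) fails is locally contained in a set of the form (5). It is therefore meagre by the Banach category theorem. These countably many subsets cover $H'$, which is impossible. Hence every $G_\varepsilon$ is meagre.

We can thus fix $q\in G\cap G_0$ outside all the sets $G_{1/m}$. For each $m$ choose a point $u_m=x_{n,k}(q)$ satisfying (6) with $\varepsilon=1/m$. Testing with $j(u_m-u_{m'})$ gives $\|u_m-u_{m'}\|\le1/m+1/m'$. So $u_m\to u\in A$, and $u$ agrees with $z(q)$ on all the functionals $r_l(q)$. Since $c_{W_n(q)}\to q$, they also agree on $q$. Now (2) gives

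$$\langle r_l(q),u\rangle-\psi_q^*(r_l(q))\le\langle q,u\rangle-\psi_q^*(q)\qquad\text{for all }l.$$

For $r_l(q)=r(u_m,\psi,N)$ with $\psi\in\Psi_0$, the left-hand side is at least

$$(\psi_q)_N(u)-2N\|u-u_m\|-2d(\psi,\psi_q).$$

Let first $m\to\infty$, then $\psi\to\psi_q$, and finally $N\to\infty$. We get $\psi_q(u)\le\langle q,u\rangle-\psi_q^*(q)$. Thus $u$ minimizes $\psi_q-q$, contrary to the choice of $\psi_q$. $\square$

*Remark 1.* In contrast with Stegall's principle, uniqueness of the minimizers cannot be required. For $A=[0,1]$, the functions $\psi_t(x)=tx+\delta_A(x)$ with $|t|\le1$, and any $|q|<1$, the function $\psi_q-q$ is constant on $A$.

Let $\mathcal F$ be the set of convex functions $X\to\mathbb R$ that are bounded on bounded sets, with the topology of uniform convergence on bounded sets. Its elements are continuous, and it induces the norm topology on $X^*$.

**Corollary 1.** *Let $U$ have the RNP and let $\Phi\subseteq\mathcal F$ be $\sigma$-compact. There is a residual set $R\subseteq X^*$ such that, for all $q\in R$ and $\varphi\in\Phi$, the function $F+\varphi+q$ attains its minimum whenever it is coercive.*

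**Proof.** Write $\Phi=\bigcup_k\Phi_k$ with $\Phi_k$ compact. For every $k$, and every $n$ such that $nB_X$ meets $\operatorname{dom}(F)$, apply Theorem 1 to

$$A=U\cap nB_X,\qquad \Psi=\{F+\varphi+\delta_{nB_X}:\varphi\in\Phi_k\}.$$

Let $-R$ be the intersection of the resulting residual sets. If $F+\varphi+q$ is coercive, one of its nonempty sublevel sets lies in some $nB_X$. A minimizer over this ball is then a global minimizer. $\square$

## 4 Pointwise characterizations for strong Fenchel-Lagrange duality

Our main result shows that the characterizations of stable strong and stable total duality in [3] merge, within $\Omega$, on generic translates of $\sigma$-compact sets.

**Theorem 2.** *Let $U$ have the RNP and let $V\subseteq X^*$ be $\sigma$-compact. There is a residual set $R\subseteq X^*$ such that, for every $q\in R$ and every $i\in\{1,2,3\}$, the following statements about $M=(q+V)\cap\Omega$ are equivalent:*

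(i) *the closedness condition $(C_i(M))$ holds;*

(ii) *strong duality holds for $(P_p)$ and $(D_p^i)$ for all $p\in M$;*

(iii) *total duality holds for $(P_p)$ and $(D_p^i)$ for all $p\in M$;*

(iv) *the pointwise condition $(GBCQ_i(M))$ holds.*

**Proof.** Take $R$ from Corollary 1 with $\Phi=V$. For $p\in M$ the function $F+p$ is coercive, so $(P_p)$ has a solution. This proves (ii) $\Leftrightarrow$ (iii). Combined with Lemma 1(b), it also proves (iii) $\Leftrightarrow$ (iv). Finally, (i) $\Leftrightarrow$ (ii) follows from (1), Lemma 1(a) and the equality $K_i+(\{0\}\times\mathbb R_+)=K_i$. $\square$

*Remark 2.* The functional $q$ can be chosen with arbitrarily small norm. The set $V$ can be any subspace of countable dimension, and hence a dense subspace when $X^*$ is separable. For $X=\ell^1$ one can take all sequences that are $O(a_n)$, where $(a_n)$ is any prescribed positive null sequence.

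We next collect the consequences of the condition $(GBCQ_i)$ of [3].

**Theorem 3.** *Let $U$ have the RNP and let $(GBCQ_i)$ hold for some $i\in\{1,2,3\}$.*

(a) *Let $\Phi\subseteq\mathcal F$ be $\sigma$-compact. For generic $q\in X^*$, total duality holds for $(P_q)$ and $(D^i_q)$ with $f$ replaced by $f+\varphi$, simultaneously for all $\varphi\in\Phi$ such that $F+\varphi+q$ is coercive.*

(b) *One has $v(P_p)=v(D_p^i)$ for every $p\in\Omega$.*

(c) *If $Y$ is metrizable, strong duality holds for $(P_p)$ and $(D^i_p)$ for all $p$ in a dense open subset of $\Omega$.*

**Proof.** (a) As $\varphi$ is continuous, the Moreau-Rockafellar formula gives

$$\partial(F+\varphi)(x)=\partial F(x)+\partial\varphi(x)=S_i(x)+\partial\varphi(x).$$

The last set is contained in the set $S_i(x)$ formed with $f+\varphi$ in place of $f$. So $(GBCQ_i)$ holds for the objective $f+\varphi$. Now apply Corollary 1 and Lemma 1(b).

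(b) By (a) with $\Phi=\{0\}$, the set $T$ of those $p\in\Omega$ for which strong duality holds is residual in $\Omega$. Given $p\in\Omega$, Baire's theorem therefore provides $e_n\to0$ with $p\pm e_n\in T$. Lemma 1(a) and the convexity of $K_i$ give

$$v(D_p^i)\ge\tfrac12\big(v(P_{p+e_n})+v(P_{p-e_n})\big).$$

The right-hand side tends to $v(P_p)$. Weak duality supplies the reverse inequality.

(c) Let $(O_n)$ be a decreasing base of absolutely convex neighbourhoods of $0$ in $Y$. Their polars $O_n^\circ$ are weak\* compact and cover $Y^*$. For $i=1$ consider the tuples $(\lambda,\alpha,\beta,\gamma,r)$ such that

$$\lambda\in C^*\cap O_n^\circ,\qquad \|\alpha\|,\|\beta\|,\|\gamma\|,|r|\le n,\qquad f^*(\beta)+\sigma_U(\alpha)+(\lambda g)^*(\gamma)\le r.$$

They form a weak\* compact set. Its image $K_{1,n}$ under the map sending a tuple to $(\alpha+\beta+\gamma,r)$ is weak\* compact, and $K_1=\bigcup_nK_{1,n}$. The same construction, without the variable $\alpha$, works for $i=2,3$.

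Since $v(P_p)$ is continuous on $\Omega$, the sets

$$T_n=\{p\in\Omega:(-p,-v(P_p))\in K_{i,n}\}$$

are closed in $\Omega$. Their union is the residual set $T$. By Baire's theorem, the union of their interiors is dense in $\Omega$. $\square$

*Remark 3.* Theorem 2 and Theorem 3(a),(b) allow $Y=\mathbb R^I$ with an arbitrary index set $I$. For $f=0$ and a system of continuous convex inequalities, $(C_1)$ and $(GBCQ_1)$ are the Farkas-Minkowski and locally Farkas-Minkowski conditions [3, Remarks 6 and 13]. These results therefore cover uncountable systems.

## 5 Sharpness of the assumptions

The examples in this section have $f=0$, $Y=\mathbb R$ and $C=\mathbb R_+$. For $q\in X^*$ and $\lambda\ge0$ consider the inequality

$$\langle q,x\rangle-\sigma_{\mathcal A}(q)\le\lambda g(x).\tag{7}$$

If (7) holds on $\operatorname{dom}(g)$, the choice $\alpha=\beta=0$, $\gamma=q$ gives strong duality for $(P_{-q})$ and $(D^1_{-q})$. By Lemma 1(b), all three conditions $(GBCQ_i)$ therefore hold if every $q$ attaining its supremum on $\mathcal A$ admits such a $\lambda$.

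Conversely, strong duality for any of the duals $(D^i_{-q})$ implies, by the Young-Fenchel inequality, that (7) holds on $U\cap\operatorname{dom}(g)$ for some $\lambda\ge0$.

**Theorem 4.** *Suppose that $U$ does not have the RNP, and let $f=0$. There is a Lipschitz convex function $g:X\to\mathbb R$ for which $\mathcal A$ is nonempty and bounded and all the conditions $(GBCQ_i)$ hold, but the set of $p\in X^*$ with strong duality for at least one of the duals $(D_p^i)$ is meagre.*

**Proof.** There are a nonempty separable bounded closed convex set $E\subseteq U$ and $\theta\in(0,1)$ such that all slices of $E$ have diameter greater than $\theta$. After rescaling the norm and $\theta$, we may assume that $E\subseteq B_X$. Let $(x_j)$ be dense in $E$, and put

$$E_j=E\cap\left(x_j+\tfrac\theta4B_X\right),\qquad L_k=\overline{\operatorname{conv}}(E_1\cup\dots\cup E_k),$$

$$\omega_j=\sigma_E-\sigma_{E_j},\qquad \Delta_k=\sigma_E-\sigma_{L_k}=\min_{j\le k}\omega_j.$$

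The functions $\omega_j$ are nonnegative and $2$-Lipschitz.

*An estimate for $\Delta_k$.* We use a quantitative form of the Bourgain-Stegall argument that the support functionals of such a set $E$ form a meagre set (see [5, Section 3.5]). Let $q\in X^*$ and $s>0$. The slice of $E$ determined by $q$ and $s\theta/8$ contains a point $y$ with $\|y-x_j\|>\theta/2$. Choose a unit functional $e$ with $\langle e,y-x_j\rangle>\theta/2$. Then

$$\sigma_E(q+se)\ge\sigma_E(q)-\frac{s\theta}8+s\langle e,x_j\rangle+\frac{s\theta}2,$$

$$\sigma_{E_j}(q+se)\le\sigma_E(q)+s\langle e,x_j\rangle+\frac{s\theta}4.$$

Hence $\omega_j(q+se)\ge s\theta/8$.

Put $\kappa=\theta/64$. Taking $s=r/2$, we see that every ball of radius $r$ contains a ball of radius $\kappa r$ on which $\omega_j\ge\kappa r$. Applying this successively for $j=1,\dots,k$ shows that

$$\text{every ball of radius $r$ in $X^*$ contains a point at which }\Delta_k\ge\kappa^kr.\tag{8}$$

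*The constraint.* Let $\tau=\theta/16$ and $t_k=2^{-k}\tau$. Define $Q_0=E$ and, with norm closures,

$$Q_n=\overline{\Big(1-\sum_{k\le n}t_k\Big)E+\sum_{k\le n}t_kL_k},\qquad Q=\overline{(1-\tau)E+\sum_{k\ge1}t_kL_k}.$$

These are nonempty closed convex sets with

$$\sigma_{Q_n}=\sigma_E-\sum_{k\le n}t_k\Delta_k,\qquad \sigma_Q=\sigma_E-\sum_{k\ge1}t_k\Delta_k.\tag{9}$$

Thus the sets $Q_n$ decrease, and their intersection is $Q\subseteq E\subseteq U$. Set

$$c_n=t_n\kappa^{2n},\qquad g(x)=\sup_{n\ge1}c_n\operatorname{dist}(x,Q_n).$$

The function $g$ is convex and Lipschitz, and $\mathcal A=Q$.

*The pointwise conditions hold.* Let $q$ attain its supremum on $Q$ at $\bar x$. Write $\bar x=\lim_m((1-\tau)a_m+w_m)$ with $a_m\in E$ and $w_m\in\sum_kt_kL_k$. Since

$$\langle q,\bar x\rangle=(1-\tau)\sigma_E(q)+\sum_kt_k\sigma_{L_k}(q),$$

we must have $\langle q,a_m\rangle\to\sigma_E(q)$. Moreover, $\limsup_m\|a_m-\bar x\|\le2\tau$.

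Choose $j$ with $\|\bar x-x_j\|<\tau$. Then $a_m\in E_j$ for large $m$, so $\omega_j(q)=0$. Consequently $\Delta_k(q)=0$ for all $k\ge j$, and (9) gives $\sigma_{Q_j}(q)=\sigma_Q(q)$. For every $x\in X$ it follows that

$$\langle q,x\rangle-\sigma_Q(q)\le\|q\|\operatorname{dist}(x,Q_j)\le\frac{\|q\|}{c_j}\,g(x).$$

This is (7), so the conditions $(GBCQ_i)$ hold.

*Strong duality is exceptional.* Suppose that $q$ and $\lambda$ satisfy (7) on $U$. On $Q_{k-1}\subseteq U$ we have $g\le2c_k$. By (9),

$$t_k\Delta_k(q)\le\sigma_{Q_{k-1}}(q)-\sigma_Q(q)\le2\lambda c_k.$$

Hence $q$ belongs to one of the closed sets

$$\{q\in X^*:\Delta_k(q)\le m\kappa^{2k}\text{ for all }k\},\qquad m\in\mathbb N.$$

By (8), none of them contains a ball, because $\kappa^kr>m\kappa^{2k}$ for large $k$. Their union is therefore meagre. $\square$

In this example $\Omega=X^*$, and Theorem 2 fails already for $V=\{0\}$. Theorems 2–4 thus give the following classification.

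**Corollary 2.** *For a nonempty closed convex subset $U$ of a Banach space $X$ and $i\in\{1,2,3\}$, the following statements are equivalent:*

(i) *$U$ has the RNP;*

(ii) *for all data satisfying $(GBCQ_i)$ and every $\sigma$-compact $V\subseteq X^*$, generic $q$ has the property that strong duality holds for $(P_p)$ and $(D_p^i)$ for all $p\in(q+V)\cap\Omega$;*

(iii) *for all data satisfying $(GBCQ_i)$ with $Y$ metrizable, strong duality holds on a dense open subset of $\Omega$;*

(iv) *for $f=0$ and every Lipschitz convex $g:X\to\mathbb R$ such that $\mathcal A$ is nonempty and bounded and $(GBCQ_i)$ holds, strong duality holds on a nonmeagre subset of $X^*$.*

It remains to decide when there are no exceptional perturbations. The first assertion below is the attainment argument used in [12], and the second shows that it is optimal.

**Theorem 5.** *If the bounded subsets of $U$ are relatively weakly compact, then $(GBCQ_i)$ implies strong duality for $(P_p)$ and $(D^i_p)$ for all $p\in\Omega$. Otherwise there is, for $f=0$, a proper convex lower semicontinuous scalar constraint $g$ such that $\mathcal A$ is nonempty and bounded, all the conditions $(GBCQ_i)$ hold, and strong duality fails for all three duals at some $p\in X^*$.*

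**Proof.** In the first case $F+p$ has weakly compact sublevel sets for $p\in\Omega$. So $(P_p)$ is solvable, and Lemma 1(b) applies.

In the second case we may translate $U$ so that it contains $3E$, where $E$ is a bounded closed convex set that contains $0$ and is not weakly compact. By James' theorem [11], some $u\in X^*$ does not attain its supremum on $E$. This supremum is positive, and we normalize it to $1$.

Let $\mu:X\to[0,+\infty]$ be the Minkowski functional of $E$. It is convex and lower semicontinuous, $u\le\mu$, and no point satisfies $u(x)=\mu(x)=1$. Put

$$h=\mu+u^2-2,\qquad \ell_s=\mu+2su-s^2-2=h-(u-s)^2,$$

$$g=\max\Big\{0,\ \sup_{s\ne1}|s-1|\,\ell_s\Big\}.$$

The function $g$ is proper, convex and lower semicontinuous, with the same domain as $\mu$. It vanishes exactly on $\{h\le0\}\subseteq2E\subseteq U$. Hence $\mathcal A=\{h\le0\}$.

Let $q$ attain its supremum on $\mathcal A$ at $\bar x$. Since $h(0)<0$, the Slater multiplier theorem gives $\nu\ge0$ such that

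$$\nu h(\bar x)=0,\qquad \langle q,x-\bar x\rangle\le\nu h(x)\quad\text{for all }x\in\operatorname{dom}(g).$$

If $\nu=0$, then (7) holds with $\lambda=0$. If $\nu>0$, then $h(\bar x)=0$. In this case $s=u(\bar x)$ differs from $1$, since otherwise $\mu(\bar x)=u(\bar x)=1$. Apply the last inequality at $\bar x+t(x-\bar x)$ with $0<t<1$. As $\ell_s$ is convex and $\ell_s(\bar x)=0$, we get

$$\langle q,x-\bar x\rangle\le\nu\ell_s(x)+\nu t\,(u(x)-s)^2.$$

Letting $t\downarrow0$ proves (7) with $\lambda=\nu/|s-1|$. Thus the conditions $(GBCQ_i)$ hold.

Now take $q=u$. On $\mathcal A$ we have $u+u^2\le2$, so $\sigma_{\mathcal A}(u)\le1$. For $0<t<1$ choose $a\in E$ with $u(a)=(1+t)/(1+2t)$, and put $x=(1+2t)a\in U$. Then $u(x)=1+t$ and $h(x)\le5t$. The inequality $\ell_s(x)>0$ forces $|s-1|\le t+\sqrt{5t}$, and therefore

$$g(x)\le5t\,(t+\sqrt{5t}).$$

Inequality (7) would give $t\le5\lambda t(t+\sqrt{5t})$ for all small $t>0$, which is impossible. So strong duality fails at $p=-u$. $\square$

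*Remark 4.* In Theorem 2, $\sigma$-compactness of $V$ cannot be weakened to separability. The James space is nonreflexive, has the RNP and has a separable dual. In this space, Theorem 5 gives a counterexample with $U=X$ and $V=X^*$.

*Remark 5.* The restriction to $\Omega$ is needed even for $U=X=\mathbb R^2$. Let $f=0$ and

$$g(x_1,x_2)=\sup_{s\in\mathbb R}e^{-s^2}\big(e^s(1+x_1-s)-x_2\big).$$

Then $\mathcal A=\{x:x_2\ge e^{x_1}\}$. Every nonzero functional attaining its supremum on $\mathcal A$ is a positive multiple of some $(e^s,-1)$, and so satisfies (7) for a suitable $\lambda$. Hence the conditions $(GBCQ_i)$ hold.

Fix $c>0$ and put $x_2=-c$. For $x_1\le0$ the expression in brackets is at most $1+c$. As $x_1\to-\infty$, it tends to $-\infty$ uniformly for $s$ in compact sets. Thus $g(x_1,-c)\to0$. Since $c$ is arbitrary, $\inf_x[x_2+\lambda g(x)]=-\infty$ for every $\lambda\ge0$. At the boundary point $p=(0,1)$ of $\Omega$ we therefore have $v(P_p)=0$ and $v(D^i_p)=-\infty$.

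## 6 Conclusions and future research

For convex problems on Banach spaces, the passage from the pointwise conditions of [3] to strong duality on $\Omega$ is governed by the geometry of $U$. It is valid for all problems and all perturbations in $\Omega$ exactly when the bounded subsets of $U$ are relatively weakly compact. It is valid for all problems on generic translates of $\sigma$-compact sets, within $\Omega$, exactly when $U$ has the Radon-Nikodým property. On such translates the closedness and pointwise conditions are equivalent.

The proof of Theorem 1 relies on total boundedness to obtain the finite sets in (4). We do not know whether Theorem 2 remains true for weakly compact sets $V$.
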